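# How Many Soft Clusters Does Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with soft state aggregation converges, but the accuracy of its limit depends on the clusters and on how often each state is sampled. Existing error bounds give soft clusters no advantage over hard ones, and on the order of $\eta^{-d}$ hard clusters are needed to learn the values of $d$ actions to within $\eta$. We determine the corresponding number for soft clusters. We give 1) matching bounds on the number of soft clusters needed to preserve $d$ features of the state, 2) a proof that on the order of $\eta^{-(d+1)/2}$ soft clusters make Q-learning accurate at every state, for every finite Markov decision process and every sampling distribution, and that this exponent is optimal, 3) the optimal exponent, $d/2$, for average error, with the exact transition between the two, and 4) an online rule for adapting the clustering probabilities that attains the first exponent when the optimal values are smooth in known features.

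## 1 INTRODUCTION

Singh, Jaakkola & Jordan (1995) introduced soft state aggregation for reinforcement learning (RL) and identified the limits of Q-learning and TD(0) under it. We ask how many clusters it takes to make those limits accurate.

For hard clusters the answer is known. The error is controlled by the variation of the optimal values within a cluster (Tsitsiklis & Van Roy, 1996; Abel, Hershkowitz & Littman, 2016). Rounding the $d$ optimal Q-values of each state therefore gives error $\eta$ with $\lceil 1/(\eta(1-\gamma)^2)\rceil^{d}$ clusters, where $\gamma$ is the discount factor. This is the extreme aggregation of Hutter (2014); Majeed & Hutter (2021) avoid its exponent by changing the action space. Li & Bertsekas (2025) extend the variation bound to soft aggregation. As they point out, their bound depends only on which states a cluster contains, so it cannot detect a good choice of probabilities.

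Interpolation should help, but there is an obstacle. The probabilities that interpolate between clusters also decide which samples train each cluster, and the sampling distribution may be very uneven. We show that, in spite of this, a good choice lowers the exponent from $d$ to exactly $(d+1)/2$. Thus softness gains nothing in worst-case uniform error for one action, and gains a polynomial factor for two or more.

**Problem Definition and Notation:** A Markov decision process (MDP) has finite state and action sets $S$ and $A$, transition probabilities $P^a(s,s')$, payoffs in $[0,1]$ with means $R^a(s)$, and optimal values $Q^*$ and $V^*$. Let $H=\lceil 1/(1-\gamma)\rceil$. States are sampled with frequencies $\mu(s)>0$. We write $|\cdot|$ for the Euclidean norm and $B$ for the closed unit ball of $\mathbb R^d$. Constants $c_d,C_d>0$ depend only on $d$ and may change between statements.

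For $1\le C\le\infty$, we measure a function $g$ on $S$ by

$$\|g\|_{[C]}=\max\Big\{\sum_s\nu(s)|g(s)| \;:\; 0\le\nu\le C\mu,\ \sum_s\nu(s)\le 1\Big\}.$$

For $C=1$ this is the average of $|g|$ under $\mu$. For $C\ge 1/\min_s\mu(s)$ it is the maximum of $|g|$.

### 1.1 SOFT CLUSTERS AND THEIR DRIFT

A soft aggregation assigns state $s$ to one of $M$ clusters $x$ with probability $P(x|s)$. Let $\mu(x)=\sum_sP(x|s)\mu(s)$ and $P(s|x)=P(x|s)\mu(s)/\mu(x)$, ignoring empty clusters. The limit identified by Singh *et al.* is the solution of

$$Q(x,a)=\sum_sP(s|x)\Big[R^a(s)+\gamma\sum_{s',y}P^a(s,s')P(y|s')\max_bQ(y,b)\Big],\tag{1}$$

and the learned values of the states are $\hat Q(s,a)=\sum_xP(x|s)Q(x,a)$. The weights $P(s|x)$ arise directly when actions are sampled independently of the state. Under another exploring policy $\pi$, they arise if transitions are retained with probability proportional to $1/\pi(a|s)$.

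Passing from a state to a cluster and back defines the stochastic matrix

$$K(s,s')=\sum_xP(x|s)P(s'|x).$$

The matrix $\mu(s)K(s,s')$ is symmetric, so $K$ preserves $\mu$. Also

$$\sum_sK(s,s)\le\sum_x\sum_sP(s|x)\le M.\tag{2}$$

Given features $\phi:S\to B$, we call $w=\phi-K\phi$ the *drift*. By symmetry, every $f:S\to\mathbb R^d$ satisfies

$$\sum_s\mu(s)\langle f(s),w(s)\rangle=\frac12\sum_{s,s'}\mu(s)K(s,s')\langle f(s)-f(s'),\phi(s)-\phi(s')\rangle.\tag{3}$$

Small drift means that a quantizer whose output points are the cluster means is also nearly unbiased. Primal and dual quantization each provide one of these two properties (see Jourdain & Pagès, 2020). We need both at once.

## 2 A GENERAL APPROXIMATION THEOREM

We first determine how many clusters are needed to make the drift small. Section 3 applies the result to RL. For $0<\epsilon\le1$ define

$$L=\log(1+2C),\qquad \ell=\min\{L,1/\epsilon\},\qquad N_d(\epsilon,C)=\epsilon^{-d/2}\sqrt{\ell}.$$

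Thus $N_d(\epsilon,\infty)=\epsilon^{-(d+1)/2}$, while $N_d(\epsilon,1)$ is of order $\epsilon^{-d/2}$.

**Theorem 1:** Let $d\ge1$, $0<\epsilon\le1$ and $1\le C\le\infty$.

(a) For all $S$, $\mu$ and $\phi:S\to B$, some soft aggregation with at most $6d\,8^dN_d(\epsilon,C)$ clusters has $\|w\|_{[C]}\le\epsilon$. If $S$ is partitioned into $k$ groups, each cluster can be kept inside one group by using $k$ times as many clusters.

(b) There are $S$, $\mu$ and $\phi:S\to B$ for which every soft aggregation with $\|w\|_{[C]}\le\epsilon$ has at least $c_dN_d(\epsilon,C)$ clusters.

The exponent $(d+1)/2$ has a simple interpretation. A rare state can use the clusters of frequent states without disturbing them, which is enough if it lies in the convex hull of their means. The difficult case is a sequence of ever rarer states, each $\epsilon$-far from the hull of its predecessors. Such sequences are called convexly separated (Artstein *et al.*, 2004). The ball has room for about $1/\epsilon$ nested shells, each with about $\epsilon^{-(d-1)/2}$ such points.

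For the upper bound we need a geometric lemma, related to Dudley's (1974) approximation of convex bodies. For $0<h\le1$ let $\Theta_h$ be a maximal $h$-separated subset of the unit sphere. Every unit vector is within $h$ of $\Theta_h$. The disjoint open balls of radius $h/2$ around its points lie in a spherical shell of thickness $h$, so $|\Theta_h|\le2d(1+2/h)^{d-1}$. For $\theta\in\Theta_h$ define the *height*

$$g_\theta(z)=\langle\theta,z\rangle-|z|^2/4,$$

which lies in $[-5/4,3/4]$ for $z\in B$.

**Lemma 1:** For $z\in B$ and $f\in\mathbb R^d$ there is a unique $\lambda\ge0$ with $|f+\lambda z/2|=\lambda$. It is continuous in $f$, and $\frac23|f|\le\lambda\le2|f|$. Say that $\theta\in\Theta_h$ *fits* $(z,f)$ if $|f-\lambda(\theta-z/2)|\le\lambda h$. Some $\theta$ fits, and for every $\theta$ that fits and every $z'$,

$$\langle f,z-z'\rangle\le\lambda\big[g_\theta(z)-g_\theta(z')-|z-z'|^2/8+2h^2\big].\tag{4}$$

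**Proof:** The function $\lambda\mapsto\lambda-|f+\lambda z/2|$ starts at $-|f|$, has slopes in $[1/2,3/2]$, and is 1-Lipschitz in $f$. This proves the claims about $\lambda$. If $\lambda>0$, then $f/\lambda+z/2$ is a unit vector, and any $\theta$ within $h$ of it fits. If $\lambda=0$, every $\theta$ fits. Finally, (4) follows from

$$\langle\theta-z/2,z-z'\rangle=g_\theta(z)-g_\theta(z')-|z-z'|^2/4$$

and $h|z-z'|\le2h^2+|z-z'|^2/8$. $\square$

**Proof of Theorem 1(a):** We may assume $C<\infty$, since lowering $C$ to $1/\min_s\mu(s)$ leaves the norm unchanged. Let

$$\mathcal F=\Big\{f:S\to\mathbb R^d\;:\;\max_s|f(s)|\le C,\ \sum_s\mu(s)|f(s)|\le1\Big\}.$$

This set is compact and convex, and

$$\|w\|_{[C]}=\max_{f\in\mathcal F}\sum_s\mu(s)\langle f(s),w(s)\rangle.\tag{5}$$

We will build clusters that do well against a given $f$, and then make $f$ the maximizer for its own clusters.

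*The clusters.* Put $h=\sqrt{\epsilon/12}$ and $\delta=\frac16\sqrt{\epsilon/\ell}$, so that

$$2h^2+\delta\min\{1,L\delta\}\le\epsilon/3.\tag{6}$$

Cover $[-5/4,7/4]$ by at most $4/\delta$ closed intervals of length $\delta$. A cluster is a triple consisting of a group, a direction $\theta\in\Theta_h$, and an interval $I$. The number of clusters is at most

$$k\cdot2d(8/\sqrt\epsilon)^{d-1}\cdot24\sqrt{\ell/\epsilon}=k\cdot6d\,8^dN_d(\epsilon,C).$$

Given $f\in\mathcal F$, let $\lambda(s)$ be the number that Lemma 1 assigns to $(\phi(s),f(s))$. A cluster is *available* to $s$ if its group contains $s$, its direction fits $(\phi(s),f(s))$, and

$$g_\theta(\phi(s))+\frac{\log(1+\lambda(s))}{L}\in I.$$

Since $\lambda(s)\le2C$, every state has an available cluster. Adding the two terms before rounding is a logarithmic form of Minty's (1962) change of variables. Say that an aggregation *respects* $f$ if every state uses only available clusters.

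*The estimate.* Suppose an aggregation respects $f$, and let $s,s'$ share a cluster. Write $g,g'$ for their heights in that cluster's direction, and $\lambda,\lambda'$ for $\lambda(s),\lambda(s')$. Adding (4) for the two states gives

$$\langle f(s)-f(s'),\phi(s)-\phi(s')\rangle\le(\lambda-\lambda')(g-g')+2h^2(\lambda+\lambda').$$

Let $u=\log(1+\lambda)-\log(1+\lambda')$. If $(\lambda-\lambda')(g-g')>0$, then $g-g'$ and $u/L$ have the same sign. Their sum has absolute value at most $\delta$. Hence $|g-g'|\le\delta$ and

$$|\lambda-\lambda'|=(2+\lambda+\lambda')\tanh(|u|/2)\le(2+\lambda+\lambda')\min\{1,L\delta\}.$$

Whatever the sign of the product, (6) now bounds the inner product by $(2+\lambda+\lambda')\epsilon/3$. Substituting in (3) and using $\lambda\le2|f|$,

$$\sum_s\mu(s)\langle f(s),w(s)\rangle\le\frac\epsilon3\Big(1+\sum_s\mu(s)\lambda(s)\Big)\le\epsilon.\tag{7}$$

*The fixed point.* Let $\mathcal P$ be the set of all clustering probabilities on these clusters. Map $(P,f)\in\mathcal P\times\mathcal F$ to the set of pairs $(P',f')$ such that $P'$ respects $f$ and $f'$ attains the maximum in (5) for the drift of $P$. These sets are nonempty and convex.

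The map has a closed graph, for two reasons. First, availability is a closed condition on $f$. Second, $K$ is continuous in $P$: the term $P(x|s)P(s'|x)$ is at most $P(x|s)$, so it tends to zero when cluster $x$ empties.

Kakutani's (1941) theorem states that a correspondence from a nonempty compact convex subset of Euclidean space to itself, with a closed graph and nonempty convex values, has a fixed point. At that point (5) and (7) give $\|w\|_{[C]}\le\epsilon$. $\square$

**Proof of Theorem 1(b):** Define $\kappa>0$ by $\kappa^2=72d^{3/2}$. The states are the pairs $s=(u,t)$ with

$$u\in\big(\kappa\sqrt\epsilon\,\mathbb Z\cap[0,1]\big)^{d-1},\qquad t\in\kappa^2\sqrt{\epsilon/\ell}\;\mathbb Z\cap[0,1].$$

Thus $|S|\ge\kappa^{-(d+1)}N_d(\epsilon,C)$. Put

$$\phi(s)=\frac{(u,\;t-|u|^2)}{2d}\in B,\qquad \mu(s)=\frac{e^{-\ell t}}Z,\qquad n(s)=2d\,(2u,1),$$

where $Z\le|S|$ normalizes $\mu$. Direct expansion gives $\langle n(s),\phi(s)-\phi(s')\rangle=t-t'+|u-u'|^2$. For $f(s)=e^{\ell t}n(s)$ it follows that

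$$\langle f(s)-f(s'),\phi(s)-\phi(s')\rangle=(e^{\ell t}+e^{\ell t'})D(s,s'),$$

where

$$D(s,s')=|u-u'|^2+(t-t')\tanh\big(\ell(t-t')/2\big).$$

If $u\ne u'$, the first term is at least $\kappa^2\epsilon$. If $t\ne t'$, the second is at least $\kappa^2\sqrt{\epsilon/\ell}\,\tanh(\sqrt{\epsilon\ell}/2)$. This is at least $\kappa^2\epsilon/3$, because $\epsilon\ell\le1$ and $\tanh(v/2)\ge v/3$ on $[0,1]$. Both terms are always nonnegative. By (3), symmetry and (2),

$$\frac1{|S|}\sum_s\langle n(s),w(s)\rangle=\frac1{|S|}\sum_{s,s'}K(s,s')D(s,s')\ge\frac{\kappa^2\epsilon}3\Big(1-\frac M{|S|}\Big).$$

On the other hand, $|n(s)|\le4d^{3/2}$ and $1/|S|\le e^\ell\mu(s)\le3C\mu(s)$. The left side is therefore at most $12d^{3/2}\|w\|_{[C]}\le\kappa^2\epsilon/6$. Hence $M\ge|S|/2$. $\square$

## 3 RL AND THE NUMBER OF SOFT CLUSTERS

We apply Theorem 1 first to Q-learning, with clusters tailored to the MDP, and then to TD(0), with clusters chosen before the payoffs are known.

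**Case 1: Q-learning in an Arbitrary MDP**

Let $d=|A|$ and $E(s)=\max_a|\hat Q(s,a)-Q^*(s,a)|$.

**Corollary 1:** Let $0<\eta\le1$, $1\le C\le\infty$ and $0\le\gamma<1$.

(a) If $P^a(s,s')\le C\mu(s')$ for all $s,a,s'$, then some soft aggregation achieves $\|E\|_{[C]}\le\eta$ with

$$M\le6d^2\,8^d\,N_d\Big(\frac{\eta}{\sqrt d\,H^2},\,C\Big).$$

In particular, taking $C=\infty$, for **every** MDP and **every** $\mu$ there is a soft aggregation with at most $C_d(H^2/\eta)^{(d+1)/2}$ clusters and $\max_sE(s)\le\eta$.

(b) In some MDP with $P^a(s,s')=\mu(s')$, achieving $\|E\|_{[C]}\le\eta$ requires $c_dN_d(\eta,C)$ soft clusters.

(c) In some MDP with $P^a(s,s')=\mu(s')$, achieving even $\|E\|_{[1]}\le\eta$ requires $\frac12(4\eta)^{-d}$ hard clusters.

**Proof:** (a) Choose an optimal action for each state, and group the states by that action. Apply Theorem 1(a) with $\phi(s)=Q^*(s,\cdot)/(\sqrt dH)$ and $\epsilon=\eta/(\sqrt dH^2)$. Then

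$$\rho(s)=\max_a\Big|\sum_{s'}K(s,s')Q^*(s',a)-Q^*(s,a)\Big|$$

satisfies $\|\rho\|_{[C]}\le\eta/H$.

Let $\bar Q(x,a)=\sum_sP(s|x)Q^*(s,a)$ and $\Delta=\max_{x,a}|Q(x,a)-\bar Q(x,a)|$. The optimal action chosen for $s'$ maximizes $\bar Q(y,\cdot)$ in every cluster $y$ used by $s'$, because it is optimal for all members of $y$. Consequently

$$\Big|\sum_yP(y|s')\max_bQ(y,b)-V^*(s')\Big|\le\Delta+\rho(s').$$

Average the Bellman equation for $Q^*$ with weights $P(s|x)$ and subtract it from (1). Since $P^a(s,\cdot)\le C\mu$, we obtain $\Delta\le\gamma(\Delta+\|\rho\|_{[C]})$. As $E\le\Delta+\rho$, it follows that $\|E\|_{[C]}\le\|\rho\|_{[C]}/(1-\gamma)\le\eta$.

(b) We may assume $\epsilon=4\sqrt d\,\eta\le1$, since otherwise $N_d(\eta,C)$ is bounded in terms of $d$. Take the instance of Theorem 1(b), with $P^a(s,s')=\mu(s')$ and $R^a=(1+\phi_a)/2$. The expected future value depends on neither the state nor the action. Thus $\hat Q(s,a)-Q^*(s,a)=c-w_a(s)/2$ for a constant $c$. The drift has mean zero under $\mu$, so $\|E\|_{[C]}\le\eta$ forces $|c|\le\eta$. Then $|w|\le2\sqrt d\,(E+\eta)$ and $\|w\|_{[C]}\le\epsilon$. Now apply Theorem 1(b), noting that $N_d(\epsilon,C)\ge(4\sqrt d)^{-(d+1)/2}N_d(\eta,C)$.

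(c) Let $\mu$ be uniform on $S=(4\eta\mathbb Z\cap[0,1])^d$, and let $R^a(s)=s_a$. The vectors $Q^*(s,\cdot)$ are $4\eta$-separated in the maximum norm, while $\hat Q(s,\cdot)$ takes at most $M$ values. So at most $M$ states have $E(s)<2\eta$, which forces $M\ge|S|/2$. $\square$

For fixed $d$ and $\gamma$, the worst-case numbers of clusters therefore have the following orders.

| Error criterion | Hard | Soft |
|---|---|---|
| Maximum error, no assumptions | $\eta^{-d}$ | $\eta^{-(d+1)/2}$ |
| $[C]$-norm, with $P^a(s,\cdot)\le C\mu$ | $\eta^{-d}$ | $\eta^{-d/2}\min\{\log(1+2C),1/\eta\}^{1/2}$ |

The choice $C=1/\min_s\mu(s)$ is always allowed. Under uniform sampling, for example, on the order of $\eta^{-d/2}\sqrt{\log(1+2|S|)}$ clusters control the maximum error.

**Case 2: TD(0) with Payoff-Independent Clusters**

Let $P^\pi$ be the transition matrix of a fixed policy, with stationary distribution $\mu$ and value function $V$. The one-action case of (1) gives $\hat V=K(R^\pi+\gamma P^\pi\hat V)$.

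**Corollary 2:** Given only $\mu$, features $\phi:S\to B$ and $0<\epsilon\le1$, one can choose at most $C_d\epsilon^{-d/2}$ soft clusters with the following property. Whenever $V=(q_1-q_2)\circ\phi$ with $q_1,q_2$ convex and $G$-Lipschitz on $B$, we have $\|\hat V-V\|_{[1]}\le4GH\epsilon$.

**Proof:** Apply Theorem 1(a) with $C=1$. By Jensen's inequality, $K(q_i\circ\phi)-q_i\circ\phi\ge-G|w|$. The left side has mean zero under $\mu$, so its mean absolute value is at most $2G\epsilon$. Hence $\|KV-V\|_{[1]}\le4G\epsilon$. Now

$$\hat V-V=(KV-V)+\gamma KP^\pi(\hat V-V).$$

The stochastic matrix $KP^\pi$ preserves $\mu$, so it does not increase $\|\cdot\|_{[1]}$. The bound follows. $\square$

## 4 ADAPTIVE SOFT AGGREGATION

The clusters above come from a fixed point theorem and depend on $\mu$. An online learner does not need to find that fixed point. It can record which features have trained each cluster, and cancel the drift at each new state as it arrives. The next lemma shows that this is possible after any history. Its minimax step follows the idea of Blackwell's (1956) approachability argument.

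**Lemma 2:** For $0<\epsilon\le1$ there are sets $U_1,\dots,U_M$ covering $B$, with $M\le C_d\epsilon^{-(d+1)/2}$, that have the following property. Let $z\in B$, and for each $x$ with $z\in U_x$ let $\omega_x$ be any distribution on $U_x$. Then some mixture $\omega$ of these distributions satisfies

$$\big|z-\mathbb E_{z'\sim\omega}z'\big|+\mathbb E_{z'\sim\omega}|z-z'|^2\le\epsilon.\tag{8}$$

**Proof:** Let $\sigma$ be the largest power of $1/2$ with $144\sigma^2\le\epsilon$. For each scale $\rho\in\{1,\frac12,\dots,\sigma\}$, put $h=\sigma/\rho$. Cover $B$ by at most $(3/\rho)^d$ balls of radius $\rho$, and cover $[-5/4,3/4]$ by $2/h^2$ closed intervals of length $h^2$. For each ball center $o$, each $\theta\in\Theta_h$ and each interval $I$, include the set

$$\{z\in B\;:\;|z-o|\le\rho,\ \ g_\theta((z-o)/\rho)\in I\}.$$

Scale $\rho$ contributes at most $C_d\,\rho\,\sigma^{-(d+1)}$ sets. Summing over scales gives the bound on $M$.

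We claim that for all $z,n\in B$, some $U_x$ containing $z$ satisfies

$$\langle n,z-z'\rangle+|z-z'|^2/24\le6\sigma^2\qquad\text{for all }z'\in U_x.\tag{9}$$

If $|n|\le\sigma$, any set of scale $\sigma$ containing $z$ will do. Otherwise choose a scale with $\rho/2\le|n|\le\rho$ and a ball of that scale containing $z$. Apply Lemma 1 to $((z-o)/\rho,\ \rho n)$, for which $\rho^2/3\le\lambda\le2\rho^2$. Take a direction that fits and an interval containing the height of $(z-o)/\rho$. For $z'$ in the resulting set, (4) gives

$$\langle n,z-z'\rangle\le\lambda\big[3h^2-|z-z'|^2/(8\rho^2)\big],$$

which implies (9).

The expectation of the left side of (9) under a mixture is affine in $n$ and linear in the mixture weights. By the minimax theorem, one mixture makes it at most $6\sigma^2$ for all $n\in B$. Maximizing over $n$ and multiplying by 24 proves (8). $\square$

Suppose now that $Q^*(s,a)=q_a(\phi(s))$ for known features $\phi:S\to B$ and unknown functions $q_a$, whose gradients are bounded by $G$ and $G$-Lipschitz on $B$. We make no further assumption on the transitions. Fix a number of steps $T$, and let

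$$\iota=\log(2M|A|T^2),\qquad\beta=\sqrt{H^3\iota},\qquad\alpha_n=\frac{H+1}{H+n}.$$

The step-sizes and the form of the exploration bonus are those of Jin *et al.* (2018). Each pair $(x,a)$ stores a count, initially zero, and running averages $Q(x,a)$, $c(x,a)$ and $m(x,a)$ of its targets, features and squared feature norms.

**Drift-Cancelling Aggregation Algorithm** (time $t$, with $z=\phi(s_t)$):

> Step 1: For each action $a$, consider the clusters with $z\in U_x$. If one has count zero for $a$, let $P_t(\cdot|a)$ be concentrated on it and set $Q_t(a)=H$. Otherwise let $P_t(\cdot|a)$ be a distribution $p$ on these clusters minimizing
> $$\Big|z-\sum_xp_xc(x,a)\Big|+\sum_xp_x\big[m(x,a)-2\langle z,c(x,a)\rangle+|z|^2\big],$$
> and set $Q_t(a)=\sum_xP_t(x|a)Q(x,a)+G\epsilon$.
>
> Step 2: Choose $a_t$ to maximize $Q_t$, set $v_t=\min\{H,Q_t(a_t)\}$, and draw $x_t\sim P_t(\cdot|a_t)$. Execute $a_t$ and receive the payoff $r_t$.
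>
> Step 3: If $t>1$, increment the count of $(x_{t-1},a_{t-1})$, to $n$ say. Move its three averages, with step-size $\alpha_n$, toward $r_{t-1}+\gamma v_t+\beta/\sqrt n$, $\ \phi(s_{t-1})$ and $|\phi(s_{t-1})|^2$ respectively.

Step 1 is a convex program. As in fixed soft aggregation, the same probabilities are used to read values and to assign samples. Here, however, they vary with the time and the action, and the maximum over actions is taken after interpolation.

**Theorem 2:** Under the assumption above, the algorithm uses $M\le C_d\epsilon^{-(d+1)/2}$ clusters and satisfies

$$\mathbb E\sum_{t=1}^T\big[V^*(s_t)-Q^*(s_t,a_t)\big]\le2G\epsilon T+12\sqrt{H^3M|A|T\iota}+6H^2M|A|\iota.$$

The proof is in Appendix A. The bound involves neither the number of states nor any mixing time. With $\epsilon=T^{-2/(d+5)}$ it grows as $T^{(d+3)/(d+5)}$, up to logarithmic factors.

Episodic Q-learning with hard partitions has worst-case exponent $(d+1)/(d+2)$, obtained for Lipschitz $Q^*$ (Sinclair, Banerjee & Yu, 2019; see also Dong, Van Roy & Zhou, 2019). Soft clusters exploit one more derivative and give a smaller exponent for every $d\ge2$. Maran *et al.* (2024) also exploit higher smoothness, but require the Bellman operator to map all bounded functions to smooth ones. We do not claim that our regret exponent is optimal among all algorithms.

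## 5 SUMMARY AND FUTURE WORK

For a fixed discount factor and $d$ actions, the worst-case number of soft clusters needed to make Q-learning uniformly accurate to within $\eta$ is of order $\eta^{-(d+1)/2}$. Hard clusters require $\eta^{-d}$. For average error, with transitions dominated by the sampling distribution, the exponent falls to $d/2$. When the optimal values are smooth in known features, an online rule attains the exponent $(d+1)/2$ without knowing the MDP or the sampling distribution.

Three questions remain open. Our bounds match in $\eta$ and $C$, but not in the horizon. The proof of Theorem 1(a) does not give an efficient way to compute a fixed aggregation. Finally, the lower bounds concern the values of all actions, and they do not apply to a learner that only needs a good policy.

## A Proof of Theorem 2

Let $\alpha_n^i=\alpha_i\prod_{j=i+1}^n(1-\alpha_j)$ for $1\le i\le n$, and let $\alpha_n^i=0$ for $i>n$. For $n\ge1$ these weights sum to one over $i$. Lemma 4.1 of Jin *et al.* (2018) states that

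$$\frac1{\sqrt n}\le\sum_i\frac{\alpha_n^i}{\sqrt i}\le\frac2{\sqrt n},\qquad\sum_i(\alpha_n^i)^2\le\frac{2H}n,\qquad\sum_{n\ge i}\alpha_n^i=1+\frac1H.\tag{10}$$

We follow their analysis, adding the drift bound, the random choice of cluster, and the one-step delay in the updates.

*Reading a value.* Let $\tau_1<\tau_2<\cdots$ be the times at which a pair $(x,a)$ is selected. When its count is $n\ge1$, the stored $c$ and $m$ are moments of the distribution giving weight $\alpha_n^i$ to $\phi(s_{\tau_i})\in U_x$. Using the table as it stands in Step 1 of time $t$, define

$$\Delta_t(x,a)=Q(x,a)-\sum_i\alpha_n^iQ^*(s_{\tau_i},a).$$

If Step 1 finds no zero count for $a$, its mixture satisfies (8). By Taylor's theorem, the mean of $q_a$ under this mixture is within $G\epsilon$ of $Q^*(s_t,a)$. Thus

$$0\le Q_t(a)-Q^*(s_t,a)-\sum_xP_t(x|a)\Delta_t(x,a)\le2G\epsilon.\tag{11}$$

*Optimism.* Put $e_t=v_t-V^*(s_t)$ and $\xi_t=r_t+\gamma V^*(s_{t+1})-Q^*(s_t,a_t)$. Then

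$$\Delta_t(x,a)=\sum_i\alpha_n^i\big[\xi_{\tau_i}+\beta/\sqrt i+\gamma e_{\tau_i+1}\big].$$

The variables $\xi_{\tau_i}$, set to zero when $\tau_i>T$, are martingale differences with conditional range at most $H$. Let $\mathcal E$ be the event that $|\sum_i\alpha_n^i\xi_{\tau_i}|\le\beta/\sqrt n$ for all pairs and all $1\le n\le T$. By the Azuma–Hoeffding inequality and (10), it fails with probability at most $2M|A|Te^{-\beta^2/H^3}=1/T$. On $\mathcal E$,

$$0\le\Delta_t(x,a)-\gamma\sum_i\alpha_n^ie_{\tau_i+1}\le3\beta/\sqrt n.\tag{12}$$

All indices $\tau_i+1$ in this sum are less than $t$. Induction using (11), (12) and $Q^*\le H$ therefore gives $0\le e_t\le H$ on $\mathcal E$ for all $t\le T$.

*Summing the errors.* At the $k$th selection of a pair, its count $n_k$ is $k-1$ or $k-2$. Hence at most $2M|A|$ steps select a pair with count zero. Put $D_t=0$ at those steps and $D_t=\Delta_t(x_t,a_t)$ at the others. At the latter steps, the sum in (11) for $a=a_t$ is the conditional mean of $D_t$ just before $x_t$ is drawn. Since $V^*(s_t)=v_t-e_t$, we obtain

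$$\mathbb E\sum_t\big[V^*(s_t)-Q^*(s_t,a_t)\big]\le2G\epsilon T+2HM|A|+\mathbb E\sum_t(D_t-e_t).\tag{13}$$

On $\mathcal E$, sum (12) over the selected pairs with positive counts. Such counts satisfy $n_k\ge k/3$. By Cauchy–Schwarz, the terms $3\beta/\sqrt{n_k}$ total at most $11\beta\sqrt{M|A|T}$.

Next, $\alpha_n^i$ decreases in $n$ for $n\ge i$. Treating $k=i+1$ separately, the total coefficient of $e_{\tau_i+1}$ is at most

$$\gamma\Big(\alpha_i+\sum_{k\ge i+2}\alpha_{k-2}^i\Big)=\gamma\Big(\alpha_i+1+\frac1H\Big)\le1+\alpha_i.$$

Each $e_t$ belongs to at most one pair and one index $i$, and $\sum_{i\le T}\alpha_i\le2H\iota$. Thus on $\mathcal E$,

$$\sum_t(D_t-e_t)\le11\beta\sqrt{M|A|T}+2H^2M|A|\iota.$$

We always have $D_t\le H+\beta$ and $e_t\ge-H$, so the complement of $\mathcal E$ contributes at most $2H+\beta$ to the expectation. Substituting in (13) and using $\iota\ge1$ proves the theorem. $\square$

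## References

D. Abel, D. E. Hershkowitz, & M. L. Littman. (2016) Near optimal behavior via approximate state abstraction. In *International Conference on Machine Learning*. arXiv:1701.04113.

S. Artstein, V. Milman, S. J. Szarek, & N. Tomczak-Jaegermann. (2004) On convexified packing and entropy duality. arXiv:math/0407238.

D. Blackwell. (1956) An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8.

S. Dong, B. Van Roy, & Z. Zhou. (2019) Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.

R. M. Dudley. (1974) Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236.

M. Hutter. (2014) Extreme state aggregation beyond MDPs. arXiv:1407.3341.

C. Jin, Z. Allen-Zhu, S. Bubeck, & M. I. Jordan. (2018) Is Q-learning provably efficient? In *Advances in Neural Information Processing Systems 31*.

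B. Jourdain & G. Pagès. (2020) Quantization and martingale couplings. arXiv:2012.10370.

S. Kakutani. (1941) A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 8:457–459.

Y. Li & D. Bertsekas. (2025) An error bound for aggregation in approximate dynamic programming. arXiv:2507.01324.

S. J. Majeed & M. Hutter. (2021) Exact reduction of huge action spaces in general reinforcement learning. In *AAAI Conference on Artificial Intelligence*.

D. Maran, A. M. Metelli, M. Papini, & M. Restelli. (2024) Local linearity: the key for no-regret reinforcement learning in continuous MDPs. arXiv:2410.24071.

G. J. Minty. (1962) Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346.

S. R. Sinclair, S. Banerjee, & C. L. Yu. (2019) Adaptive discretization for episodic reinforcement learning in metric spaces. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 3(3).

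S. P. Singh, T. Jaakkola, & M. I. Jordan. (1995) Reinforcement learning with soft state aggregation. In *Advances in Neural Information Processing Systems 7*, pages 361–368.

J. N. Tsitsiklis & B. Van Roy. (1996) Feature-based methods for large scale dynamic programming. *Machine Learning*, 22:59–94.
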